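\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Regret Bound for\\ Transfer Learning via Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal bounds from offline data allow a contextual bandit to discard reward models and actions before it starts to learn.
Gong, You and Zhang state that inverse gap weighting on the pruned problem has regret of order $\sqrt{\bar K T\log(\delta^{-1}|\F^*|\log T)}$, where $\F^*$ is the pruned function class and $\bar K$ is the mean number of surviving actions.
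We give a short, self-contained analysis.
Its core is one deterministic inequality about three vectors, which telescopes over the epochs and replaces the usual policy-space argument and its induction.
For their algorithm we obtain the stated bound, with an absolute constant, up to an additive instance-dependent term of order $\log\log T$.
We also show that an extra term is unavoidable: read uniformly over instances, the original statement is false, and the regret can be of order $T^{3/5}$ with $\bar K\le3$.
After a one-line change of the learning rate, the same proof gives the stated bound for every instance and every horizon.
\end{abstract}

\section{Introduction}

Confounded offline data seldom identify the mean reward of an action, but they do confine it to an interval.
An online learner can use these intervals to remove the reward models that violate them, and then the actions that no remaining model recommends.
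Its regret should then depend only on the size of what is left.

\citet[Theorem~10]{GYZ} make this precise for contextual bandits with a finite, realizable function class.
Let $\F^*$ be the pruned class and $\A^*(w)$ the pruned action set at context $w$.
Their theorem states that, with probability at least $1-\delta$, the expected regret of their Algorithm~5 over $T$ rounds is
\begin{equation}\label{eq:target}
  \mathcal O\Bigl(\sqrt{\E_W[|\A^*(W)|]\;T\,\log\bigl(\delta^{-1}|\F^*|\log T\bigr)}\Bigr).
\end{equation}
This is their main guarantee under function approximation, and it is the only result of theirs that we treat.
Their proof follows \citet{SX}.
It builds a product measure on the space of all policies, shows that this measure is feasible for an implicit optimization problem, and imports a bound on the error of each policy's estimated value.
It then proves two coupled inequalities for all policies by induction on the epoch.

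In this paper we replace these steps by a single inequality at a single context.

\subsection{Our Contributions}

\paragraph{A one-step inequality.}
Lemma~\ref{lem:step} bounds the regret of inverse gap weighting by an exploration cost, the squared error of the \emph{next} estimate, and a difference of two values of an explicit potential.
Its proof uses the triangle and AM--GM inequalities.
When epoch lengths double, the potentials cancel.
The only probabilistic input is the standard least squares bound, which we also prove.

\paragraph{The regret bound and its scope.}
For the algorithm of \citet{GYZ}, we prove \eqref{eq:target} on every instance and for all $T$ beyond an explicit threshold, with a constant that depends only on the tuning parameter.
Their proof claims more, namely the same bound with no threshold.
We do not prove that claim, because it is false: Proposition~\ref{prop:counter} refutes it for every value of the tuning parameter.
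The bound does hold with no threshold if the learning rate uses $\E_W[|\A^*(W)|]$ in place of $|\A^*(w_t)|$.
Both positive statements come from the same computation.

\subsection{Related Works}

\paragraph{Inverse gap weighting.}
The sampling rule is due to \citet{AL}, and \citet{FRSX} apply it on context-dependent subsets of actions.
\citet{FR} bound its regret at one context by an exploration cost plus the squared error of the \emph{current} estimate, which suffices for online regression.
Lemma~\ref{lem:step} is modeled on their inequality and contains it, up to constants, as the case $g=f$.

\paragraph{Analyses with offline regression.}
\citet{SX} analyze inverse gap weighting with least squares by adapting the policy-space induction of \citet{AHK}.
The closest work to ours is \citet{QZ}, who argue context by context in a much more general framework.
They combine an off-policy evaluation lemma with a regret concentration theorem that compares true and estimated regrets in every epoch; see also \citet{BQJZ}.
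They allow context-dependent benchmarks, and their bound averages a complexity measure over contexts.
We therefore claim neither the per-context viewpoint nor the averaged rate for a context-free learning rate as new.
The comparison of true and estimated gaps up to a constant factor, and the use of AM--GM to separate error from coverage, also come from this line of work.
What we add is a potential for which that comparison is immediate from the definition, so that it need not be propagated through the epochs.

\paragraph{Other exploration rules.}
\citet{XZ} avoid the induction by using an optimistic algorithm and a contextual potential lemma.
\citet{ALRMS} give a deterministic per-context analysis of exponential policy updates.
These results concern different algorithms and lose powers of $\log T$ relative to \eqref{eq:target}.

\subsection{Organization}
Section~\ref{sec:prelim} describes the model.
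Section~\ref{sec:main} states the algorithm, the regret bound and the two lemmas behind it.
Section~\ref{sec:counter} states the counterexample.
All proofs are in the appendix, and Appendix~\ref{app:main} contains the whole proof of the regret bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual Bandits with Causal Bounds}
Let $\A$ be a finite action set and $\F$ a finite class of measurable functions $\A\times\mathcal W\to[0,1]$.
In round $t$ the learner sees a context $w_t$, which is an independent copy of a random variable $W$.
It plays $a_t$ and receives $y_t\in[0,1]$.
The history $\Hc_{t-1}$ contains the earlier rounds and all random choices made before $w_t$ is drawn.
The learner is given functions $l$ and $h$, the causal bounds.

\begin{assumption}\label{asp}
There is $f^*\in\F$ with $\E[y_t\mid\Hc_{t-1},w_t,a_t]=f^*(a_t,w_t)$ for all $t$, and $l\le f^*\le h$.
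\end{assumption}

The pruned class and the pruned action sets are
\[
  \F^*=\{f\in\F: l\le f\le h\},\qquad
  \A^*(w)=\{a\in\A: a\text{ maximizes }f(\cdot,w)\text{ for some }f\in\F^*\}.
\]
Thus $f^*\in\F^*$, and every $f\in\F^*$ attains its maximum at $w$ within $\A^*(w)$.
We use nothing else about the causal model.
With $\Delta(a,w)=\max_b f^*(b,w)-f^*(a,w)$, the expected regret is
\[
  R_T=\sum_{t=1}^T\E[\Delta(a_t,w_t)\mid\Hc_{t-1}].
\]
This is the quantity estimated in the proof of \citet{GYZ}.
Remark~\ref{rem:realized} covers the other usual definitions.

\subsubsection{Notation.}
We write $K(w)=|\A^*(w)|$, $\bar K=\E_W[K(W)]$ and $K_{\max}=\max_wK(w)$.
The symbol $\E_W$ averages over a fresh context, with everything else held fixed.
Let $d$ be the smallest positive value of
\[
  \E_W\Bigl[\sum\nolimits_{a\in\A^*(W)}\bigl(f(a,W)-f^*(a,W)\bigr)^2\Bigr],\qquad f\in\F^*,
\]
with $d=\infty$ if there is none.
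Since $\F^*$ is finite, $d>0$.

\subsection{Inverse Gap Weighting}
Let $f$ be a real vector indexed by $K$ actions.
Write $\Delta_f(a)=\max f-f(a)$, and let the greedy action $\widehat a$ be the first maximizer of $f$.
For $\gamma>0$, the distribution $p=\mathrm{IGW}_\gamma(f)$ gives mass $1/(K+\gamma\Delta_f(a))$ to each $a\ne\widehat a$ and the remaining mass to $\widehat a$.
The remaining mass is at least $1/K$, so
\begin{equation}\label{eq:igw}
  \sum_a p(a)\Delta_f(a)\le\frac K\gamma
  \qquad\text{and}\qquad
  \frac1{p(a)}\le K+\gamma\Delta_f(a)\quad\text{for all }a.
\end{equation}

\section{Transfer Learning with Function Approximation}\label{sec:main}

\subsection{The Algorithm}
Put $\tau_0=0$ and $\tau_m=2^m$ for $m\ge1$.
Epoch $m$ consists of the rounds $\tau_{m-1}<t\le\tau_m$.
For $m\ge2$ its length is $n_m=\tau_{m-1}=2^{m-1}$.
Given $\eta,L>0$, we set $\gamma_1=1$ and consider two learning rates for $m\ge2$:
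\[
  \text{local:}\quad\gamma_m(w)=\sqrt{\eta K(w)n_m/L},
  \qquad\qquad
  \text{averaged:}\quad\gamma_m(w)=\sqrt{\eta\bar Kn_m/L}.
\]
With the local rate and $L=\log(2\delta^{-1}|\F^*|\log T)$, Algorithm~\ref{alg} is Algorithm~5 of \citet{GYZ}.

\begin{algorithm}[ht]
\caption{Inverse Gap Weighting on the Pruned Problem}\label{alg}
\begin{algorithmic}[1]
\For{$m=1,\dots,M=\lceil\log_2T\rceil$}
  \State Choose any $\widehat f_m\in\argmin_{f\in\F^*}\sum_{t\le\tau_{m-1}}(f(a_t,w_t)-y_t)^2$
  \State For each $w$, let $p_m(\cdot\mid w)=\mathrm{IGW}_{\gamma_m(w)}\bigl(\widehat f_m(\cdot,w)\bigr)$ on the action set $\A^*(w)$
  \State In each round $t$ of epoch $m$, observe $w_t$, play $a_t\sim p_m(\cdot\mid w_t)$ and observe $y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

In the analysis we let the last epoch run to its end, which also defines $\widehat f_{M+1}$.

\subsection{Regret Analysis}

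\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asp} holds, and let $T\ge3$, $\eta>0$, $\delta\in(0,1)$ and $L\ge\log(2|\F^*|/\delta)$.
With probability at least $1-\delta/2$, Algorithm~\ref{alg} satisfies
\[
  R_T\le18+16\sqrt{\bar KTL/\eta}+384\,B,
\]
where
\[
  B=\begin{cases}
    \min\bigl\{K_{\max}L\,(1+3\eta/d),\ \sqrt{\eta K_{\max}TL}\bigr\}&\text{for the local rate},\\[3pt]
    \sqrt{\eta\bar KTL}&\text{for the averaged rate}.
  \end{cases}
\]
\end{theorem}

Substituting the value of $L$ used by \citet{GYZ} gives their bound.

\begin{corollary}\label{cor}
Let $T\ge 3$ and $L=\log(2\delta^{-1}|\F^*|\log T)$.
With probability at least $1-\delta/2$, the regret $R_T$ obeys \eqref{eq:target}, with a constant depending only on $\eta$, in each of the following cases:
\begin{enumerate}
\item[(a)] the rate is local and $T/L\ge K_{\max}^2(1+3\eta/d)^2$, which holds on every instance for all large $T$;
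\item[(b)] the rate is averaged, with no further condition.
\end{enumerate}
\end{corollary}

\begin{remark}[The averaged rate]
In the setting of \citet{GYZ} the learner is given the law of $W$, so it can compute $\bar K$.
An approximation within a constant factor also suffices, since it amounts to a change of $\eta$.
If $K(w)$ is constant, the two rates coincide.
In particular, without pruning and with the smallest admissible $L$, Theorem~\ref{thm:main} gives the rate of \citet{SX} with no $\log\log T$ term.
\end{remark}

\begin{remark}[Other definitions of regret]\label{rem:realized}
Let $X_t$ be either $\Delta(a_t,w_t)$ or $\E[\Delta(a_t,w_t)\mid\Hc_{t-1},w_t]$.
Then $\sum_{t\le T}X_t\le2R_T+\sqrt{TL}$ with probability at least $1-\delta/2$; see Appendix~\ref{app:realized}.
Corollary~\ref{cor} therefore holds for either sum with probability at least $1-\delta$.
\end{remark}

\subsection{The Two Lemmas}
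Fix a vector $\mu\in[0,1]^K$ of true mean rewards, with gaps $\Delta=\Delta_\mu$.
For an estimate $f\in[0,1]^K$, define
\[
  \Phi(f)=\max_a\bigl\{2|f(a)-\mu(a)|-\Delta(a)\bigr\}.
\]
This potential ignores the error at an action up to half of that action's gap.
Clearly $\Phi(f)\le2$, and taking an optimal action shows that $\Phi(f)\ge0$.

\begin{lemma}[One-step inequality]\label{lem:step}
For all $f,g\in[0,1]^K$ and $\gamma>0$, the distribution $p=\mathrm{IGW}_\gamma(f)$ satisfies
\[
  \sum_ap(a)\Delta(a)\;\le\;\frac{4K}\gamma+32\gamma\sum_ap(a)\bigl(g(a)-\mu(a)\bigr)^2+4\Phi(f)-8\Phi(g).
\]
\end{lemma}

We apply it with $f=\widehat f_m$ and $g=\widehat f_{m+1}$.
The ratio of the coefficients $4$ and $8$ matches the ratio of consecutive epoch lengths, so the potentials telescope.
The error term is then
\[
  e_m(w)=\sum_{a\in\A^*(w)}p_m(a\mid w)\bigl(\widehat f_{m+1}(a,w)-f^*(a,w)\bigr)^2.
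\]
This is the error of $\widehat f_{m+1}$ under a distribution on which it was trained, and the following standard estimate controls it \citep[cf.][]{ADKLS,SX,ALRMS}.

\begin{lemma}[Least squares]\label{lem:ls}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta/2$, we have $n_m\E_W[e_m(W)]\le3L$ for all $2\le m\le M$.
\end{lemma}

\section{A Counterexample for the Local Learning Rate}\label{sec:counter}

The local rate explores least at the contexts with the most actions, relative to the averaged rate.
If such a context is rare, it hardly affects $\bar K$, yet the learner may never find its best action.

\begin{proposition}\label{prop:counter}
Let $k\ge10$ be an integer and $T=k^5$.
Consider Algorithm~\ref{alg} with the local rate, any $\eta,L>0$, and any rule for choosing among least squares minimizers.
There is an instance satisfying Assumption~\ref{asp}, with $\bar K\le3$ and $|\F^*|=k^2+1$, on which $R_T\ge T^{3/5}/50$ with probability at least $1/2$.
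The class, the causal bounds and the context distribution depend only on $k$.
\end{proposition}

For $\delta=1/4$, a version of \eqref{eq:target} that is uniform over instances and horizons would give $R_T=\mathcal O(\sqrt{T\log T})$ with probability $3/4$.
So the threshold in Corollary~\ref{cor}(a) cannot be dropped.
The sums in Remark~\ref{rem:realized} are at most $T$ and have mean $\E[R_T]\ge T^{3/5}/100$.
Taking $\delta=1/T$ rules out a uniform bound for them as well.

\begin{remark}[Comparison with the original proof]
The second inequality in Lemma~3 of \citet{GYZ} is obtained by averaging the second inequality of \eqref{eq:igw} over contexts.
In that step, the mean of the product of $\sqrt{K(W)}$ and the estimated gap is replaced by the product of their means.
This is valid when $K$ is constant.
It fails when large gaps occur at contexts with many actions, as in our example.
\end{remark}

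\section{Conclusions}
The regret of inverse gap weighting with offline least squares follows from one deterministic inequality and a telescoping sum.
For action sets pruned by causal bounds, this proves the bound of \citet{GYZ} for their algorithm beyond an explicit horizon, and at all horizons for the averaged learning rate.
The counterexample shows that a restriction of the first kind, or a change of the second kind, is needed.

\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
By definition, $|f(a)-\mu(a)|\le\frac12\Phi(f)+\frac12\Delta(a)$ for all $a$.
This gives $f(a)\le\max\mu+\frac12\Phi(f)$ for every $a$, and $f(a)\ge\max\mu-\frac12\Phi(f)$ for an optimal $a$.
Hence $|\max f-\max\mu|\le\frac12\Phi(f)$, and the triangle inequality yields
\begin{equation}\label{eq:gaps}
  |\Delta_f(a)-\Delta(a)|\le\Phi(f)+\tfrac12\Delta(a).
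\end{equation}
In particular $\Delta\le2\Delta_f+2\Phi(f)$, so by \eqref{eq:igw},
\begin{equation}\label{eq:one}
  \sum_ap(a)\Delta(a)\le\frac{2K}\gamma+2\Phi(f).
\end{equation}
Let $e=\sum_ap(a)(g(a)-\mu(a))^2$.
For each $a$, AM--GM, \eqref{eq:igw} and \eqref{eq:gaps} give
\[
  2|g(a)-\mu(a)|
  \le4\gamma p(a)\bigl(g(a)-\mu(a)\bigr)^2+\frac1{4\gamma p(a)}
  \le4\gamma e+\frac K{4\gamma}+\frac{\Phi(f)}4+\frac38\Delta(a).
\]
Subtracting $\Delta(a)$ and maximizing over $a$, we get $\Phi(g)\le4\gamma e+K/(4\gamma)+\Phi(f)/4$.
Add eight times this inequality to \eqref{eq:one}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ls}}
\begin{proof}
Fix $f\in\F^*$.
Put $u_t=f(a_t,w_t)-f^*(a_t,w_t)$, $\xi_t=y_t-f^*(a_t,w_t)$ and $v_t(f)=\E[u_t^2\mid\Hc_{t-1}]$.
The excess loss of $f$ in round $t$ is
\[
  Z_t(f)=(f(a_t,w_t)-y_t)^2-(f^*(a_t,w_t)-y_t)^2=u_t^2-2u_t\xi_t.
\]
By Hoeffding's lemma (Appendix~\ref{app:facts}) and $u_t^2\le1$,
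\[
  \E[e^{-Z_t(f)}\mid\Hc_{t-1},w_t,a_t]\le e^{-u_t^2/2}\le1-u_t^2/3.
\]
Thus $\E[e^{-Z_t(f)}\mid\Hc_{t-1}]\le e^{-v_t(f)/3}$, and $\exp\sum_{t\le n}(v_t(f)/3-Z_t(f))$ is a supermartingale starting at $1$.
By Ville's inequality and a union bound, with probability at least $1-|\F^*|e^{-L}\ge1-\delta/2$,
\[
  \sum_{t\le n}v_t(f)\le3L+3\sum_{t\le n}Z_t(f)\qquad\text{for all $n$ and all }f\in\F^*.
\]
Take $n=\tau_m$ and $f=\widehat f_{m+1}$.
The sum on the right is at most $0$, because $f^*\in\F^*$.
The terms on the left are nonnegative, and the $n_m$ terms from epoch $m$ each equal $\E_W[e_m(W)]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We work on the event of Lemma~\ref{lem:ls}.
At each context $w$, apply Lemma~\ref{lem:step} on $\A^*(w)$ with $\mu=f^*(\cdot,w)$, $f=\widehat f_m(\cdot,w)$ and $g=\widehat f_{m+1}(\cdot,w)$.
The gaps of $\mu$ are $\Delta(\cdot,w)$, since $\A^*(w)$ contains an optimal action.
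Let $\phi_m\in[0,2]$ be the mean over $W$ of the potential of $\widehat f_m(\cdot,W)$, and let $\Gamma_m=\max_w\gamma_m(w)$.

For either rate, $n_m\E_W[K(W)/\gamma_m(W)]\le\sqrt{\bar Kn_mL/\eta}$; for the local rate this is Jensen's inequality.
We average over $W$, multiply by $n_m$ and use $n_{m+1}=2n_m$.
The regret of epoch $m\ge2$ is then at most
\[
  4\sqrt{\bar Kn_mL/\eta}+32\,\Gamma_m\,n_m\E_W[e_m(W)]+4n_m\phi_m-4n_{m+1}\phi_{m+1}.
\]
Now sum over $2\le m\le M$.
The potentials telescope to at most $4n_2\phi_2\le16$, and the first epoch costs at most $2$.
The sequences $\sqrt{n_m}$ and $\Gamma_m$ are geometric with ratio $\sqrt2$, so a sum of distinct terms of either is at most four times its largest term.
Since $n_M\le T$ and $n_m\E_W[e_m(W)]\le3L$, we obtain
\begin{equation}\label{eq:master}
  R_T\le18+16\sqrt{\bar KTL/\eta}+384\,L\max\bigl\{\Gamma_m:2\le m\le M,\ \E_W[e_m(W)]>0\bigr\},
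\end{equation}
where an empty maximum is $0$.
For the averaged rate $L\Gamma_m\le\sqrt{\eta\bar KTL}$, and for the local rate $L\Gamma_m\le\sqrt{\eta K_{\max}TL}$.

It remains to prove the other bound for the local rate.
By \eqref{eq:igw}, every action of $\A^*(w)$ has probability at least $1/(K_{\max}+\Gamma_m)$.
So if $\E_W[e_m(W)]>0$, the definition of $d$ gives
\[
  \frac d{K_{\max}+\Gamma_m}\le\E_W[e_m(W)]\le\frac{3L}{n_m}=\frac{3\eta K_{\max}}{\Gamma_m^2}.
\]
With $b=3\eta K_{\max}/d$, this says $\Gamma_m^2\le b(K_{\max}+\Gamma_m)$, which forces $\Gamma_m\le K_{\max}+b$.
Substitute this into \eqref{eq:master}.
\end{proof}

\subsection{Proof of Remark \ref{rem:realized}}\label{app:realized}
\begin{proof}
We have $X_t\in[0,1]$ and $\sum_{t\le T}\E[X_t\mid\Hc_{t-1}]=R_T$.
Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{t\le n}(X_t-2\E[X_t\mid\Hc_{t-1}])$ is a supermartingale starting at $1$.
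Hence $\sum_{t\le T}X_t\le2R_T+L$ with probability at least $1-e^{-L}\ge1-\delta/2$.
The sum is also at most $T$, and $\min\{T,L\}\le\sqrt{TL}$.
\end{proof}

\section{Proofs for Section \ref{sec:counter}}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Let $N=k^2$, $\A=\{1,\dots,N\}$ and $\mathcal W=\{0,1\}$, with $\mathbb P(W=1)=1/N$.
Take $l\equiv0$, $h\equiv1$ and $\F=\F^*=\{f_0,\dots,f_N\}$, where
\[
  f_0(a,w)=\ind{a=2},\qquad f_i(a,0)=\ind{a=1},\qquad f_i(a,1)=\ind{a=i}\qquad(1\le i\le N).
\]
Then $\A^*(0)=\{1,2\}$ and $\A^*(1)=\A$, so $\bar K\le3$.
Rewards are noiseless, and $f^*$ will be some $f_i$ with $i\ge1$.
Write $\lambda=\sqrt{\eta/L}$, so that $\gamma_m(w)=\lambda\sqrt{K(w)n_m}$ for $m\ge2$.

\paragraph{Case 1: $\lambda<16/\sqrt k$.}
Take $f^*=f_1$.
In every epoch $\gamma_m(0)\le23k^2$, so $p_m(2\mid0)\ge1/(25k^2)$ by \eqref{eq:igw}.
Action $2$ has gap $1$ at context $0$, and this context has probability at least $1/2$.
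Hence $R_T\ge T/(50k^2)=k^3/50$ on every run.

\paragraph{Case 2: $\lambda\ge16/\sqrt k$.}
Consider an auxiliary run in which the reward is $\ind{a=1}$ at context $0$ and always $0$ at context $1$.
Mark an action if, at context $1$, it is played in some round or is greedy in some epoch $m\le M$.

At context $1$, every member of $\F$ has gap $1$ at all its non-greedy actions.
So in a round of epoch $m\ge2$, the probability of seeing context $1$ and playing a non-greedy action is
\[
  \frac1N\cdot\frac{N-1}{N+\gamma_m(1)}\le\frac1{\lambda k\sqrt{n_m}}.
\]
There are at most $M$ greedy actions, and the first epoch has two rounds.
The expected number of marked actions is therefore at most
\[
  M+2+\sum_{m=2}^M\frac{\sqrt{n_m}}{\lambda k}
  \le M+2+\frac{4\sqrt T}{\lambda k}
  \le M+2+\frac N4\le\frac N2,
\]
where the last step uses $M+2\le5\log_2k+3\le k^2/4$ for $k\ge10$.
Hence some action $i$ is unmarked with probability at least $1/2$.

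Take $f^*=f_i$, and use the same contexts and internal randomness as in the auxiliary run.
The two reward functions differ only at $(a,w)=(i,1)$, so the runs coincide when $i$ is unmarked.
On that event $i$ is never greedy at context $1$, and so $p_m(i\mid1)\le1/N$ in every epoch.
All other actions have gap $1$ there, which gives $R_T\ge(T/N)(1-1/N)\ge k^3/2$.
\end{proof}

\section{Related Materials}\label{app:facts}
The proofs rely on two textbook facts.

\paragraph{Hoeffding's lemma.}
If $\xi$ has mean zero and takes values in an interval of length $1$, then $\E[e^{s\xi}]\le e^{s^2/8}$ for all real $s$.

\paragraph{Ville's inequality.}
If $(S_n)_{n\ge0}$ is a nonnegative supermartingale with $S_0=1$, then $\mathbb P(\sup_nS_n\ge x)\le1/x$ for all $x>0$.

\end{document}
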